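# Choice of Frequencies for the Log Periodogram at Exponential Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the information that $n$ observations of a stationary Gaussian series contain about a log spectrum $g=nV$ that may be as large as the sample size. Wahba's approximation replaces the series by $n/2$ independent observations

$$\log Y_j=g(\omega_j)+\log E_j,$$

where the $E_j$ are standard exponential and the $\omega_j$ are Fourier frequencies. We show that this model survives at exponential dynamic range once its frequencies are moved. Let the unknown $V$ range over a ball of sufficiently smooth functions whose equilibrium measures satisfy a nondegeneracy condition. Then the series is asymptotically equivalent, in Le Cam's sense, to Wahba's model with frequencies drawn from the equilibrium measure of $V$. That measure has density

$$1+\frac1n\sum_k |k|\,\hat g_k e^{ik\omega}$$

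whenever this function is nonnegative. Otherwise it has gaps, and the equivalent model has no observations in them. We also prove equivalence with Wahba's model, at quadrature frequencies, for spectral measures $e^h\mu$. Here $\mu$ is any known even measure of full support, and $h$ lies in a Hölder ball of exponent above $1/2$.

**Key Words and Phrases:** Asymptotic Equivalence; Dynamic Range; Equilibrium Measure; Log Spectrum Estimation; Szegő Quadrature.

## 1 Introduction

Let $X_0,\dots,X_{n-1}$, with $n=2m$, be a segment of a real stationary Gaussian series with mean zero and spectral density $f=e^g$. Integrals with no measure shown are taken over the circle with respect to $d\omega/2\pi$, and $EX_tX_0=\int e^{it\omega}f$. Write $P_g$ for the law of the segment.

Much of the theory of log spectrum estimation is carried out in the model of Wahba (1980),

$$\log Y_j=g(\omega_j)+\log E_j,\qquad j=1,\dots,m. \tag{1}$$

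Here the $E_j$ are independent standard exponentials, the $\omega_j$ are Fourier frequencies, and $Y_j$ stands for the periodogram. Gao (1997) derived noise-free wavelet thresholds in this model. One of his motives was the weakness of window estimates when the dynamic range $\max f/\min f$ is high. But at high dynamic range, power leaks between frequencies and (1) no longer describes the periodogram. We ask what should replace it.

Earlier work is of three kinds.

- **Justifications of (1).** Choudhuri, Ghosal and Roy (2004) prove contiguity with Whittle's model. Golubev, Nussbaum and Zhou (2010) prove asymptotic equivalence with a Gaussian scale model and with white noise, over fixed Sobolev balls of smoothness above $1/2$. Butucea, Meister and Rohde (2024) treat locally stationary series. In these results the spectrum is bounded and bounded away from zero.

- **Remedies for leakage.** These include the adaptive filters of Capon (1969), the multiple tapers of Thomson (1982) and the boundary correction of Subba Rao and Yang (2021). Dahlhaus (1988) analyzes tapers when peaks sharpen with $n$. This work concerns particular procedures and does not identify a limit experiment.

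- **Weighted polynomials.** Their connection with equilibrium measures is classical (Saff and Totik, 1997). Finski (2025) proves a general Szegő-type limit theorem for the associated Toeplitz operators. There the weight is given, whereas our weight is the unknown parameter.

We write $g=nV$, so that the dynamic range may be $e^{Cn}$. The *equilibrium measure* $\nu=\nu_V$ is the probability measure minimizing

$$-\iint\log|e^{i\omega}-e^{i\theta}|\,d\nu\,d\nu-\int V\,d\nu .$$

Let $S$ be its support, and put $U(z)=\int\log|z-e^{i\theta}|\,d\nu(\theta)$. When $\nu$ has a bounded density $\rho$, it is characterized by the existence of a constant $c_V$ such that

$$\bar V(\omega):=c_V-2U(e^{i\omega})\ \ge\ V(\omega),\qquad\text{with equality on }S \tag{2}$$

(Saff and Totik, 1997, Chapter I). We call $\bar V$ the *envelope* of $V$. If $|D|$ multiplies the $k$th Fourier coefficient by $|k|$, then

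$$\rho=1+|D|\bar V. \tag{3}$$

For an integer $s$ and $\alpha,L\ge1$, let $\mathcal V(s,\alpha,L)$ be the set of even $V$ with $\|V\|_{C^s}\le L$ and $\rho\le L$ such that:

(a) $S$ is the whole circle or a union of arcs of length at least $1/L$;

(b) $\nu(J)\ge|J|^\alpha/L$ for every arc $J\subset S$;

(c) $\bar V(\omega)-V(\omega)\ge\operatorname{dist}(\omega,S)^\alpha/L$ for every $\omega$.

Let $W_g$ be the law of $(\omega_j,Y_j)_{j\le m}$ in model (1) when the $\omega_j$ are drawn independently from $\nu_V$, independently of the $E_j$.

We convert the series into such data, and then use them, in four steps.

[1] Compute a randomized pilot estimate $g_0$ of $g$.

[2] Compute the Szegő frequencies $\theta_1<\dots<\theta_m$ and coefficients $Z_1,\dots,Z_m$ belonging to $e^{g_0}$ (section 2.1).

[3] Draw $\omega_1,\dots,\omega_m$ from the equilibrium measure of $g_0/n$. If $|\omega_i|$ has rank $j$, set $Y_i=e^{g_0(\omega_i)}|Z_j|^2$.

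[4] Apply to $(\omega_i,\log Y_i)$ any procedure designed for (1), such as wavelet shrinkage.

Two sequences of experiments are *asymptotically equivalent* if Markov kernels, not depending on the parameter, carry each to the other with total variation error tending to zero uniformly in the parameter.

**Theorem 1** *Let $s>30\alpha$. As $n\to\infty$ through even integers, the experiments*

$$\{P_{nV}:V\in\mathcal V(s,\alpha,L)\}\qquad\text{and}\qquad\{W_{nV}:V\in\mathcal V(s,\alpha,L)\}$$

*are asymptotically equivalent. Steps [1]–[3] give the kernel from the first to the second.*

The series is therefore worth $n/2$ independent ordinates, distributed according to $\nu_V$, for every decision problem with bounded loss. Two consequences are immediate.

First, the errors $\log Y_i-g(\omega_i)$, ordered by frequency, are within $o(1)$ in total variation of Wahba's noise. Any thresholds that are noise-free in (1) are thus noise-free in step [4].

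Second, two members of the class with the same envelope give the same $W_g$. They are asymptotically indistinguishable from the series, although their log spectra may differ by order $n$ in a gap of $S$.

The next result needs little smoothness and allows arbitrary singularities, provided that these are known.

**Theorem 2** *Let $\mu$ be a finite even measure with infinite support, with Szegő frequencies $\theta_j$ and coefficients $Z_j$. Let the series have spectral measure $e^h\mu$, where $h$ is even, $\|h\|_{C^\beta}\le L$ and $\beta>1/2$.*

*(i) The laws of $(|Z_j|^2)_{j\le m}$ and $(e^{h(\theta_j)}E_j)_{j\le m}$ are mutually contiguous, even if $\mu$ and $h$ vary with $n$.*

*(ii) If $\mu$ is fixed, known and of full support, then observing the series is asymptotically equivalent, over this ball of $h$, to observing $(e^{h(\theta_j)}E_j)_{j\le m}$.*

The last result shows that the frequencies do have to move.

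**Theorem 3** *Let $V\in\mathcal V(s,\alpha,L)$ with $s\ge2$, and let $h$ be even and Lipschitz. With $\Phi$ the standard normal distribution function,*

$$\mathrm{TV}\big(P_{nV},P_{nV+h/\sqrt n}\big)\to2\Phi(\sigma/2)-1,\qquad \sigma^2=\tfrac12\int h^2\,d\nu_V .$$

At the Fourier frequencies, model (1) gives $\sigma^2=\frac12\int h^2$ instead. The two answers agree for all $h$ only if $V$ is constant. Where $\rho>1$, the series is *more* informative than Wahba's model predicts.

The bound $s>30\alpha$ is chosen for convenience, and we do not claim that it is sharp. We do not treat $V$ for which (a)–(c) fail. The pilot searches a large finite set, so step [1] is not a fast algorithm. Theorem 2 uses Hölder balls, so it does not contain the Sobolev result of Golubev, Nussbaum and Zhou.

## 2 The Choice of Frequencies

Two approximations lie behind the theorems. This section defines the objects and explains the ideas; the proofs are in the Appendix.

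### 2.1 Szegő Approximation

Let $\mu$ be a finite even measure with infinite support, and let $Q$ be its monic orthogonal polynomial of degree $n-1$. Put

$$B(z)=zQ(z)+z^{n-1}Q(1/z).$$

We use the Szegő quadrature theorem (Jones, Njåstad and Thron, 1989). It states that $B$ has $n$ simple zeros $e^{i\theta_j}$ on the unit circle, and that there are weights $\lambda_j>0$ with

$$\int e^{ik\omega}\,d\mu=\sum_j\lambda_je^{ik\theta_j},\qquad|k|\le n-1. \tag{4}$$

The polynomial $Q$ is real and has no zero on the circle. Since $n$ is even, $B(\pm1)=\pm2Q(\pm1)\ne0$. We may therefore index by $j=\pm1,\dots,\pm m$, with $0<\theta_1<\dots<\theta_m<\pi$ and $\theta_{-j}=-\theta_j$. These are the *Szegő frequencies*. In speech coding they occur as line spectral frequencies (Itakura, 1975). For white noise, $\theta_j=(2j-1)\pi/n$.

Let $\mathcal P$ be the space of polynomials of degree below $n$. Let $e_j\in\mathcal P$ equal $\lambda_j^{-1/2}$ at $e^{i\theta_j}$ and vanish at the other zeros of $B$. By (4), the $e_j$ form an orthonormal basis of $\mathcal P$ in $L^2(\mu)$. If $e_j(z)=\sum_te_{j,t}z^t$, the *Szegő coefficients* are

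$$Z_j=\sum_te_{j,t}X_t .$$

We have $Z_{-j}=\bar Z_j$, and $X\mapsto(Z_1,\dots,Z_m)$ is a real linear bijection. For a bounded real function $\psi$, put

$$M(\psi)=\Big(\int\psi\,e_j\bar e_k\,d\mu\Big)_{j,k},\qquad R(\psi)=M(\psi)-\operatorname{diag}\,\psi(\theta_j). \tag{5}$$

Under the spectral measure $e^h\mu$, the covariance of $Z$ is $M(e^h)$. If $R(e^h)$ were zero, the $|Z_j|^2$ would be independent exponentials with means $e^{h(\theta_j)}$, and the phases would be independent and uniform. Lemma 1 bounds $R$ by a constant that depends on neither $n$ nor $\mu$. This is why the dynamic range of $\mu$ does no harm.

### 2.2 Equilibrium Approximation

A linear statistic with coefficient polynomial $p$ has variance $\int|p|^2e^g$. Write $G=n\bar V$. Lemma 2 shows that

$$|p|^2e^{G}\le Cn\int|p|^2e^g$$

everywhere on the circle. Where $V$ lies strictly below its envelope, the spectrum therefore contributes an exponentially small fraction of the variance of *every* linear statistic. No taper can recover it. The same inequality forces the Szegő frequencies of $e^g$ to follow $\nu_V$.

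The remaining difficulty is that $\nu_V$ is unknown. The usual proofs of equivalence obtain a pilot by splitting the sample. Here that would alter the experiment, because the equilibrium measure of $g/n$ depends on the length of the record. We instead compute the pilot from all the data, and then randomize it until it is nearly independent of them. Only the envelope can be estimated, so we measure its error by

$$d(g,g')=\|G-G'\|_\infty .$$

## 3 Examples

**No gaps.** If $1+|D|V\ge c>0$, then $\bar V=V$ and $\rho=1+|D|V$. Conditions (a)–(c) hold with $\alpha=1$. Conversely, if $1+|D|V$ is negative somewhere, (3) shows that $S$ has a gap.

**Autoregressions of high order.** Let $f=\prod_{i\le p}|1-a_ie^{i\omega}|^{-2}$, where $p\le n$, $|a_i|\le a<1$, and the $a_i$ are closed under conjugation. Then

$$\rho(\omega)=1-\frac pn+\frac1n\sum_{i\le p}\frac{1-|a_i|^2}{|1-a_ie^{i\omega}|^2}.$$

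All these spectra lie in one class with $\alpha=1$. Each pole takes one observation from the uniform supply and concentrates it near its own peak.

**The exponential model.** Take $V=b\cos\omega$ with $b\ge0$, a model of Bloomfield (1973). Its equilibrium problem was solved by Gross and Witten (1980). For $b\le1$, $\rho=1+b\cos\omega$. For $b>1$, the support is $[-\omega_b,\omega_b]$ with $\sin^2(\omega_b/2)=1/b$, and

$$\rho=2b\cos\tfrac\omega2\sqrt{\tfrac1b-\sin^2\tfrac\omega2}\ \text{ on }S,\qquad(\bar V-V)'=2b\cos\tfrac\omega2\sqrt{\sin^2\tfrac\omega2-\tfrac1b}\ \text{ on }(\omega_b,\pi).$$

These formulas give (a)–(c) with $\alpha=3$, uniformly for bounded $b$ and across the transition at $b=1$. Table 1 lists some values.

**Known singularities.** In Theorem 2(ii), $\mu$ may have long memory poles, spectral lines, zeros of infinite order or a singular continuous part.

## 4 Appendix

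### 4.1 Tables

| $b$ | Dynamic range, dB per observation | $\rho(0)$ | $\rho(\pi)$ | Upper end of $S$ |
|---|---|---|---|---|
| 0 | 0 | 1 | 1 | $\pi$ |
| 1/2 | 4.3 | 3/2 | 1/2 | $\pi$ |
| 1 | 8.7 | 2 | 0 | $\pi$ |
| 2 | 17.4 | $2\sqrt2$ | 0 | $\pi/2$ |
| 4 | 34.7 | 4 | 0 | $\pi/3$ |

Table 1: Information relative to Wahba's model for $f=\exp(nb\cos\omega)$.

### 4.2 Proofs of the Theorems

Constants $c,C>0$ depend only on the parameters of the class, and $n$ is large. Primes and subscripts on $g$ carry over to $V,G,S,\nu,\rho$. Derivatives are written with $\partial$, and $\|h\|_{\rm Lip}=\|h\|_\infty+\|\partial h\|_\infty$.

Let $e^{x_i}$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. The centered Gaussian laws with these covariances satisfy

$$\mathrm{TV}\le C\Big(\sum_i(e^{x_i}-1)^2\Big)^{1/2},\qquad\text{Hellinger affinity}=\prod_i\cosh(x_i/2)^{-1/2}. \tag{6}$$

The first bound is Theorem 1.1 of Devroye, Mehrabian and Reddad (2018), and the second formula is a direct integration. In particular, two vectors of independent exponentials are within total variation $C$ times the Euclidean distance between their log means. We apply (6) to $Z$ through the unitarily equivalent real coordinates $\sqrt2\operatorname{Re}Z_j,\sqrt2\operatorname{Im}Z_j$.

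**Proof of Theorem 1:** Put

$$\delta=3\alpha/s<1/10,\qquad r=n^{-3/(2s)},\qquad\varepsilon=n^{-1/2+\delta}.$$

Thus $nr^s=n^{-1/2}$ and $r\ge r^\alpha=n^{-\delta/2}$. We use six lemmas, which are proved after the theorems.

**Lemma 1** *For every $\mu$ and $n$, $\|R(\psi)\|_{\rm op}\le2\|\psi\|_\infty$. If $\psi$ is a trigonometric polynomial of degree $k$, then $\operatorname{rank}R(\psi)\le2k$. For $\beta>1/2$, $\|R(\psi)\|_{\rm HS}\le C_\beta\|\psi\|_{C^\beta}$.*

**Lemma 2** *Let $g=nV$ with $V\in\mathcal V(s,\alpha,L)$ and $s\ge2$.*

*(i) If $\deg p\le n$, then $\max|p|^2e^G\le Cn\int|p|^2e^g$.*

*(ii) Some monic $q$ of degree $n-1$, with all its zeros on the circle, satisfies $\log|q|^2+G\le nc_V+C\log n$.*

*(iii) The Szegő frequencies of $e^g$ satisfy*

$$\Big|\sum_{1\le|j|\le m}\varphi(\theta_j)-n\int\varphi\,d\nu\Big|\le C\|\varphi\|_{C^2}\log n .$$

*For Lipschitz $\varphi$, the left side is also at most $C\|\varphi\|_{\rm Lip}\sqrt{n\log n}$.*

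**Lemma 3** *If Lipschitz functions $V,V'$ satisfy (2) with bounded densities $\rho,\rho'$, then $\int|\rho-\rho'|\le\|\partial(V-V')\|_\infty$.*

In the next two lemmas, $g/n$ and $g'/n$ belong to the class, $u=g'-g$, and $A=\max_{S\cup S'}|u|$.

**Lemma 4** *(i) $d(g,g')\le A$.*

*(ii) Within distance $2r$ of $S\cup S'$, we have $|u|+r|\partial u|\le C(A+n^{-1/2})$. If $A\ge n^{-1/2}$, then $|u|\ge A/2$ on an arc of length $cr$ contained in $S$ or in $S'$.*

*(iii) Suppose that $d(g,g')\le n^{3/4}$. For fixed $c_1>0$, every arc of length $c_1r$ contained in $S$ or in $S'$ has measure at least $c_2r^\alpha$ under both $\nu$ and $\nu'$, where $c_2>0$ depends on $c_1$. Moreover, $A\le2d(g,g')+n^{-1/2}$.*

**Lemma 5** *If $A\ge\varepsilon$, then the affinity of $P_g$ and $P_{g'}$, and that of $W_g$ and $W_{g'}$, are at most $\exp(-cn^{3\delta/2})$.*

**Lemma 6** *Let $d$ be a pseudometric, $\mathcal N$ a finite set and $t>0$. Define a law on $\mathcal N$ by $\pi_g(g_0)\propto e^{-d(g,g_0)/t}$. Then*

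$$\pi_g\{d(g,g_0)>d(g,\mathcal N)+t(\log|\mathcal N|+x)\}\le e^{-x}.$$

*Suppose that an estimator based on data with law $P$ has $P\{d(\hat g,g)>\eta\}\le a$, and draw $g_0$ from $\pi_{\hat g}$. Then the joint law of the data and $g_0$ is within $a+e^{2\eta/t}-1$ of $P\otimes\pi_g$.*

*Step 1: a finite parameter set.* By the entropy bound for $C^s$ balls, the set $n\mathcal V(s,\alpha,L)$ contains a $1/n$-net $\mathcal N$ in the uniform norm with

$$\log|\mathcal N|\le Cn^{2/s}\le Cn^{2\delta/3}.$$

If $\|g-g'\|_\infty\le1/n$, then all $|x_i|\le1/n$ in (6), so $\mathrm{TV}(P_g,P_{g'})\le Cn^{-1/2}$. Interpolation gives $\|\partial(g-g')\|_\infty\le Cn^{-1+2/s}$. By Lemma 3, $m\int|\rho-\rho'|\to0$, and hence $\mathrm{TV}(W_g,W_{g'})\to0$. It therefore suffices to construct kernels that work uniformly on $\mathcal N$.

*Step 2: the pilot.* In either experiment, let $\hat g$ maximize the likelihood over $\mathcal N$. Under $g\in\mathcal N$, the probability that $\hat g=g'$ is at most the affinity of the two laws. Lemmas 4(i) and 5 give

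$$\Pr\{d(\hat g,g)>\varepsilon\}\le\exp(Cn^{2\delta/3}-cn^{3\delta/2})\to0 .$$

Draw $g_0$ as in Lemma 6, with $t=\varepsilon n^{\delta/3}$. This is step [1].

Up to $o(1)$ in total variation, $g_0$ is independent of the data and has law $\pi_g$. This law is the same in both experiments. With $\pi_g$-probability at least $1-1/n$,

$$d(g,g_0)\le Cn^{-1/2+2\delta}. \tag{7}$$

It remains to give two kernels, depending only on $g_0$, whose errors tend to zero uniformly over pairs satisfying (7).

*Step 3: removing the gaps.* Fix such a pair, and put

$$\chi=\min\{1,(2-\operatorname{dist}(\cdot,S_0)/r)_+\},\qquad h=\chi\,(g-g_0).$$

Lemma 4(ii) and (iii) give

$$\|h\|_{\rm Lip}\le Cn^{-1/2+5\delta/2}. \tag{8}$$

Let $F=\{\operatorname{dist}(\cdot,S_0)>r\}$. Outside $F$ we have $g=g_0+h$. By (a) and Lemma 4(iii), every point of $S$ is within $r/2$ of $S_0$. Points of $F$ are therefore at distance at least $r/2$ from both supports. Condition (c), (7) and (8) now give

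$$\max(g,\,g_0+h)\le\min(G,G_0)-cnr^\alpha\qquad\text{on }F. \tag{9}$$

Use the Szegő coefficients of $e^{g_0}$. Under $P_g$ their covariance is $M(e^{g-g_0})$. For $p\in\mathcal P$, Lemma 2(i) and (9) give

$$\int|p|^2\,|e^g-e^{g_0+h}|\le Cne^{-cnr^\alpha}\int|p|^2e^{g_0}.$$

Thus $M(e^{g-g_0})-M(e^h)$ is exponentially small. Since $R(1)=0$, Lemma 1 gives $\|R(e^h)\|_{\rm HS}\le C\|h\|_{\rm Lip}\to0$. By (6), the law of $(Z_j)_{j\le m}$ is within $o(1)$ of that of

$$\big(e^{h(\theta_j)/2}\zeta_j\big)_{j\le m},\qquad\zeta_j\text{ independent standard complex normal}. \tag{10}$$

Also, (9) shows that $g_0+h\le G$ everywhere, with equality on $S$. So $V_0+h/n$ satisfies (2) with density $\rho$. Lemma 3 gives $m\int|\rho-\rho_0|\le\|\partial h\|_\infty\to0$.

We may therefore draw the frequencies in $W_g$ from $\nu_0$ at a cost of $o(1)$. They then lie in $S_0$, where $g=g_0+h$. Hence $W_g$ is within $o(1)$ of the law of

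$$\big(\omega_i,\ e^{g_0(\omega_i)+h(\omega_i)}E_i\big)_{i\le m},\qquad\omega_i\text{ independent with law }\nu_0 . \tag{11}$$

*Step 4: matching the frequencies.* Let $\omega_{(1)}\le\dots\le\omega_{(m)}$ be the ordered values of $|\omega_i|$ in (11). Then $m^{-1}\sum_j|\theta_j-\omega_{(j)}|$ is the Wasserstein distance of order one between two empirical measures on $[0,\pi]$.

Compare each of them with the law of $|\omega_1|$. For the first, the distance is at most $C\sqrt{(\log n)/n}$, by Lemma 2(iii) and Kantorovich duality. For the second, its mean is at most $Cn^{-1/2}$. By (8),

$$E\sum_j\big(h(\theta_j)-h(\omega_{(j)})\big)^2\le\pi\|h\|_{\rm Lip}^2\,E\sum_j|\theta_j-\omega_{(j)}|\le Cn^{-1/2+5\delta}\sqrt{\log n}\to0. \tag{12}$$

By (6) and (12), step [3] carries (10) to within $o(1)$ of (11).

For the reverse kernel, start from $(\omega_i,Y_i)$. When $|\omega_i|$ has rank $j$, set $|Z_j|^2=Y_ie^{-g_0(\omega_i)}$. Attach independent uniform phases, and invert the map $X\mapsto Z$. Again by (12), this carries (11) to within $o(1)$ of (10) before the inversion, and so to within $o(1)$ of $P_g$ after it. Theorem 1 follows. ∎

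**Proof of Theorem 2:** Fix $\beta'$ with $1/2<\beta'<\min(\beta,1)$. Work in real coordinates, and put $\Sigma_h=M(e^h)$ and $\Delta_h=\operatorname{diag}e^{h(\theta_j)}$. Both matrices have their eigenvalues in $[e^{-L},e^L]$. Lemma 1 gives $\|\Sigma_h-\Delta_h\|_{\rm HS}\le C$. The Kullback–Leibler divergences between $N(0,\Sigma_h)$ and $N(0,\Delta_h)$ are therefore bounded in both directions. This proves (i).

For (ii), note that the $|Z_j|^2$ are sufficient in the model $N(0,\Delta_h)$. By (4), the quadrature measures converge weakly to $\mu$. Since $\mu$ has full support, the number of Szegő frequencies in each open arc tends to infinity.

Average the $|Z_j|^2$ over the arcs of a slowly refining partition and take logarithms. Under $N(0,\Delta_h)$, this gives an estimate $\hat h$ that is consistent in the uniform norm, uniformly in $h$. By (i), the same holds under $N(0,\Sigma_h)$.

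Fix $\eta>0$ and a finite uniform $\eta$-net of the ball. Apply Lemma 6 with the uniform distance and a small fixed $t$. In both experiments we obtain $h_0$ that is asymptotically independent of the data and has the same law. With probability at least $1-\eta$ under this law, $\|h-h_0\|_\infty\le2\eta$. On this event, interpolation gives $\|h-h_0\|_{C^{\beta'}}\le C\eta^{1-\beta'/\beta}$.

Put $T=\Delta_{h_0}^{1/2}\Sigma_{h_0}^{-1/2}$. The square root is Lipschitz in the Hilbert–Schmidt norm on matrices bounded below, so $\|T-I\|_{\rm HS}\le C$. With $K=\Delta_h-\Delta_{h_0}$,

$$T\Sigma_hT^\top-\Delta_h=(TKT^\top-K)+T\,R(e^h-e^{h_0})\,T^\top .$$

The first term has Hilbert–Schmidt norm at most $C\|h-h_0\|_\infty$. By Lemma 1, the second has norm at most $C\|h-h_0\|_{C^{\beta'}}$. By (6), the maps $T$ and $T^{-1}$ carry the two experiments to each other with error at most $\eta+C\eta^{1-\beta'/\beta}+o(1)$. Let $\eta\to0$. ∎

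**Proof of Theorem 3:** Use the Szegő coefficients of $e^{nV}$. Their covariance is $I$ under the first law and $M(e^{h/\sqrt n})$ under the second. By Lemma 1 and (6), the latter may be replaced by $\operatorname{diag}e^{h(\theta_j)/\sqrt n}$ at a cost of $O(n^{-1/2})$.

The log likelihood ratio is then

$$\sum_{j\le m}\Big\{(1-e^{-h(\theta_j)/\sqrt n})E_j-h(\theta_j)/\sqrt n\Big\}.$$

By Lemma 2(iii), $n^{-1}\sum_{j\le m}h(\theta_j)^2\to\sigma^2$. The ratio is therefore asymptotically $N(-\sigma^2/2,\sigma^2)$, which gives the stated limit. ∎

**Proof of Lemma 1:** Both terms in the definition of $R(\psi)$ have norm at most $\|\psi\|_\infty$.

Let $\psi$ have degree $k$. If the first $k$ and last $k$ coefficients of $p\in\mathcal P$ vanish, then $\psi p\in\mathcal P$. By (4), the quadrature is exact for $\psi p\bar q$ for every $q\in\mathcal P$. So the kernel of $R(\psi)$ has codimension at most $2k$.

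By Jackson's theorem, $\psi=\sum_{i\ge0}\psi_i$ with $\deg\psi_i\le2^i$ and $\|\psi_i\|_\infty\le C2^{-i\beta}\|\psi\|_{C^\beta}$. Hence $\|R(\psi)\|_{\rm HS}\le C\|\psi\|_{C^\beta}\sum_i2^{i(1/2-\beta)}$. ∎

Related uses of finite rank, for linear statistics of orthogonal polynomial ensembles, appear in Breuer and Duits (2014).

**Proof of Lemma 2:** (i) Since $\rho$ is bounded, $U$ is continuous. The function $\log|p|-nU$ is subharmonic off $S$ and bounded above near infinity. Its maximum is thus attained on $S$, where $G=g$. It suffices to bound $K=\max|p|^2e^g$, attained at $\omega_0$, say.

Let $g^\circ$ be the harmonic extension of $g$ to the disc. Its gradient is at most $Cn$, because $\|g\|_{C^2}\le Ln$. By the maximum principle,

$$\log|p(z)|^2\le\log K-g^\circ(z)\quad(|z|\le1),$$

$$\log|p(z)|^2\le\log K+2n\log|z|-g^\circ(1/\bar z)\quad(|z|\ge1).$$

Hence $|p|^2\le CKe^{-g(\omega_0)}$ within $1/n$ of $e^{i\omega_0}$. Cauchy's estimate then gives $|p|^2e^g\ge cK$ on an arc of length $c/n$. This proves (i).

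(ii) Place the zeros $e^{iy_l}$ at quantiles of $\nu$, so that the number in every arc $J$ is within $2$ of $(n-1)\nu(J)$. Put

$$k_\omega(\theta)=\log\max\{|e^{i\omega}-e^{i\theta}|,1/n\}.$$

This function has total variation $O(\log n)$. Since $\rho\le L$, we also have $\int k_\omega\,d\nu\le U(e^{i\omega})+C/n$ and $|U|\le C$ on the circle. Therefore

$$\log|q(e^{i\omega})|\le\sum_lk_\omega(y_l)\le nU(e^{i\omega})+C\log n .$$

(iii) The polynomial $Q$ has the least norm among monic polynomials of its degree. Consequently

$$\int|B|^2e^g\le4\int|Q|^2e^g\le4\int|q|^2e^G\le n^Ce^{nc_V}.$$

By (i), $v=\log|B|^2-2nU$ is at most $C\log n$ on the circle. Its mean is zero, so $\int|v|\le C\log n$.

The expansion $\log|e^{i\omega}-e^{i\theta}|^2=-\sum_{k\ne0}e^{ik(\omega-\theta)}/|k|$ gives

$$\sum_j\varphi(\theta_j)-n\int\varphi\,d\nu=-\int v\,|D|\varphi .$$

Now use $\||D|\varphi\|_\infty\le C\|\varphi\|_{C^2}$. For Lipschitz $\varphi$, first mollify at scale $\sqrt{(\log n)/n}$. ∎

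This last argument follows the method of Erdős and Turán (1950).

**Proof of Lemma 3:** We adapt the $L^1$ contraction argument of Brezis and Strauss (1973). Put $w=(\bar V-V)-(\bar V'-V')$ and $y=|D|(V-V')$. By (3), $\rho-\rho'=|D|w+y$, and $|D|w\in L^2$.

Let $\Pi_t=e^{-t|D|}$ be the Poisson semigroup, and put $w_t=(w-\Pi_tw)/t$. Then

$$\int\operatorname{sgn}(w)\,w_t-\int_{\{w=0\}}|w_t|\ \ge\ \frac1t\Big(\int|w|-\int|\Pi_tw|\Big)\ \ge\ 0 .$$

Since $w_t\to|D|w$ in $L^2$, the left side remains nonnegative with $|D|w$ in place of $w_t$.

Where $w>0$ we have $\bar V>V$, so $\rho=0$. Where $w<0$ we likewise have $\rho'=0$. It follows that

$$\int|\rho-\rho'|=-\int\operatorname{sgn}(w)(|D|w+y)+\int_{\{w=0\}}\big||D|w+y\big|\le\int|y| .$$

Finally, $\int|y|\le\|y\|_2=\|\partial(V-V')\|_2\le\|\partial(V-V')\|_\infty$. ∎

**Proof of Lemma 4:** (i) The function $G-G'$ is the restriction of $2n(U'-U)$ plus a constant, which is subharmonic off $S$ and bounded. Its maximum is attained on $S$, where $G-G'\le g-g'\le A$. Now interchange $g$ and $g'$.

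(ii) By (a), each point of $S\cup S'$ lies in an arc $I$ of length $r$ contained in $S$ or in $S'$. On the concentric arc of length $5r$, $u$ differs from a Taylor polynomial of degree $s-1$ by at most $Cnr^s=Cn^{-1/2}$. The derivatives differ by at most $Cn^{-1/2}/r$.

The polynomial is bounded by $A+Cn^{-1/2}$ on $I$. Equivalence of norms on polynomials of fixed degree gives the first assertion. The second follows by applying the derivative bound near a point where $|u|=A$.

(iii) Let $J\subset S$ be such an arc. Take $0\le\varphi\le1$, supported in $J$ and equal to one on its middle third, with $\|\partial\varphi\|_2\le Cr^{-1/2}$. By (3),

$$\Big|\int\varphi\,d(\nu-\nu')\Big|=\frac1n\Big|\int(G-G')\,|D|\varphi\Big|\le Cn^{-1/4}r^{-1/2}=o(r^\alpha).$$

Condition (b) gives the claim, and arcs in $S'$ are treated in the same way.

If $A\ge n^{-1/2}$, the arc in (ii) therefore contains a point of $S\cap S'$. At that point $u=G'-G$, so $A/2\le d(g,g')$. ∎

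**Proof of Lemma 5:** By Lemma 4(ii), $|u|\ge\varepsilon/2$ on an arc $J$ of length $cr$ contained in one of the supports. Note that $nr^\alpha\varepsilon^2=n^{3\delta/2}$.

*The model $W$.* Suppose that $J\subset S$; the other case is symmetric. One observation has affinity $\int\sqrt{\rho\rho'}\operatorname{sech}(u/2)$. By the inequality between arithmetic and geometric means, this is at most

$$\tfrac12\int\big(\rho'+\rho\operatorname{sech}^2(u/2)\big)=1-\tfrac12\int\tanh^2(u/2)\,d\nu\le1-cr^\alpha\varepsilon^2 .$$

Raise this to the power $m$.

*The series, when $d(g,g')>n^{3/4}$.* We may assume that $G-G'>n^{3/4}$ somewhere. By (3), the envelopes are uniformly Hölder of exponent $1/2$. Hence $G-G'\ge n^{3/4}/2$ on an arc of length $cn^{-1/2}$.

Take $q$ from Lemma 2(ii) for $g'$. The function $v=\log|q|^2+G'-nc_{V'}$ has mean zero and is at most $C\log n$, so $\int|v|\le C\log n$. At some point of the arc, then, $v\ge-Cn^{1/2}\log n$. Lemma 2(i) for $g$ gives

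$$\int|q|^2e^g\ge\exp(nc_{V'}+n^{3/4}/3),\qquad\text{whereas}\qquad\int|q|^2e^{g'}\le n^Ce^{nc_{V'}} .$$

Some $|x_i|$ in (6) thus exceeds $n^{3/4}/4$, and the affinity is at most $\exp(-cn^{3/4})$.

*The series, when $d(g,g')\le n^{3/4}$.* By Lemma 4(iii), both equilibrium measures give mass at least $cr^\alpha$ to the middle ninth of $J$. Interchanging $g$ and $g'$ if necessary, we may assume that $u\ge\varepsilon/2$ on $J$.

Use the Szegő frequencies of $e^g$. Apply Lemma 2(iii) to a smooth bump supported in the middle third of $J$ and equal to one on the middle ninth. The number $N$ of frequencies in the middle third satisfies

$$N\ge cnr^\alpha-Cr^{-2}\log n\ge\tfrac12cnr^\alpha .$$

Choose $0\le\psi\le1$, supported in $J$ and equal to one on its middle third, with $\|\psi\|_{C^2}\le Cr^{-2}$. Then $M(e^u)\ge e^{\varepsilon/2}M(\psi)$.

By Jackson's theorem, $\psi$ is within $\varepsilon/16$ of a trigonometric polynomial $\psi_k$ of degree $k\le Cn^{1/4}/r=o(N)$. Intersect the span of the $N$ coordinates just counted with the kernel of $R(\psi_k)$. By Lemma 1, this space has dimension at least $N-2k$, and on it the form $M(\psi)$ is at least $1-\varepsilon/8$.

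So at least $N/2$ eigenvalues of $M(e^u)$ are at least $e^{\varepsilon/4}$. By (6), the affinity is at most $\exp(-cN\varepsilon^2)$. ∎

**Proof of Lemma 6:** The normalizing sum of $\pi_g$ is at least $e^{-d(g,\mathcal N)/t}$. Summing over the distant points gives the first bound.

If $d(\hat g,g)\le\eta$, the triangle inequality puts $\pi_{\hat g}/\pi_g$ between $e^{-2\eta/t}$ and $e^{2\eta/t}$. Integrate the resulting total variation bound over the data. ∎

The law $\pi_g$ is the exponential mechanism of McSherry and Talwar (2007). Randomizing an estimate to make it insensitive to the sample is also the idea behind replicable algorithms (Impagliazzo, Lei, Pitassi and Sorrell, 2022).
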